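\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,natbib}
\usepackage[hidelinks]{hyperref}

\renewcommand{\paragraph}[1]{\par\vspace{.05in}\noindent\textbf{#1.~~~}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\rnd}{\mathrm{rnd}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\plog}{\operatorname{polylog}}
\newcommand{\Pc}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P}/\mathsf{poly}}

\title{Rounding Makes Interval Universal Approximation Efficient}
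\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{interval universal approximation} (IUA) theorem gives every continuous function a neural network on which plain interval analysis is almost exact. The known constructions, over the reals and over floats, are exponentially large in the number of bits of precision. In this paper, we determine when a small network exists, for every fixed number of inputs.

First, we prove an \emph{efficient IUA theorem} for integer and floating-point arithmetic. A function has a polynomial-size network whose interval bounds are exact on all boxes if and only if an associated game, its \emph{saddle problem}, has polynomial-size circuits. The proof is a polynomial-time compiler. For example, every polynomial has a floating-point ReLU network, of size polynomial in the precision and the exponent range, whose interval evaluation returns the correctly rounded range on every box. The compiler also turns the $\ell_\infty$ certificates of \emph{any} inclusion-monotone verifier into interval certificates for an equivalent integer network.

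Second, we identify the obstacles to efficiency. Efficient IUA for all circuits is equivalent to $\Pc=\NP$. For an individual function, a fast range algorithm is not enough, unless factoring has small circuits. Finally, rounding is indispensable. For every analytic function that is non-monotone along some axis-parallel segment, error $\delta$ is attained at size $\plog(1/\delta)$ with rounding, while the optimal size of a real-arithmetic ReLU network is $1/\delta$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

\paragraph{Interval analysis of neural networks}
The cheapest way to bound a network on a box of inputs is to run it on intervals. This instance of abstract interpretation \citep{cousot} underlies widely used methods for verification and certified training \citep{ai2,diffai,gowal}. Its weakness is that it forgets when two operands depend on the same input. The loss depends on how the network is written, so one may hope to remove it by writing the network differently.

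\paragraph{Interval universal approximation}
\citet{baader20} showed that this is possible. Every continuous function on a cube has a ReLU network whose interval bounds are within $\delta$ of the true range on every box. \citet{wang} extended this IUA theorem to all \emph{squashable} activations. \citet{hwang} proved a floating-point version in which the bounds are exact.

These proofs tabulate the target, using indicator functions of the boxes of a grid. For a Lipschitz function of $m$ inputs, the grid has about $\delta^{-2m}$ boxes. The size is thus exponential in the number of bits of precision, even for a quadratic in one variable. \citet{wang} asked for an efficient construction. They also found an obstacle: such a network reveals the range of its target, and approximating ranges is $\NP$-hard. This leaves the following question open.

\begin{tcolorbox}
Which functions have small networks on which interval analysis is exact, and can these networks be built efficiently?
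\end{tcolorbox}

\paragraph{The efficient IUA theorem}
We answer this question in machine arithmetic, for every fixed $m$. Divide the sides of a box between two players, Max and Min. The \emph{saddle problem} for $f$ asks for any number between $\max\min f$ and $\min\max f$. When one player owns every side, it asks for an endpoint of the range.

Let $w$ be the number of bits needed to write an input in fixed-point notation. We compile any Boolean circuit of size $S$ for the saddle problem into a network of size $S\cdot w^{O(m)}$ on which interval analysis is exact. Conversely, every such network yields a circuit of polynomially related size for the saddle problem. Hence, in fixed dimension, small networks exist exactly when an ordinary computational problem is easy. For polynomials this problem is in $\Pc$, and the size drops from exponential to polynomial in the precision.

\paragraph{Why rounding helps}
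Interval analysis loses nothing on a network without subtraction. The difficulty is to make such a network run a general algorithm. We store each bit of the algorithm on top of an increasing quantity, called the \emph{carrier}. One addition and one rounded halving then implement a Boolean gate for all values of the carrier at once. The main work is to remove the carrier at the end without subtracting it.

\paragraph{Provably robust networks}
The compiler also applies to incomplete verifiers. Suppose that a verifier runs in polynomial time and that its bounds never worsen when the box shrinks. Then we can rewrite the verified function, in polynomial time, as an integer network on which interval analysis is at least as tight as the verifier on every $\ell_\infty$ ball. No complexity assumption is needed.

\paragraph{Hardness}
Our second question concerns the limits of these results.

\begin{tcolorbox}
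Is the hardness of computing ranges the only obstacle to efficient IUA?
\end{tcolorbox}

In the worst case and in machine arithmetic, it is: efficient IUA for all circuits is equivalent to $\Pc=\NP$. For a particular function, however, ranges can be trivial while the saddle problem is as hard as factoring. In real arithmetic there is also an unconditional obstacle. With any of the seven activations listed by \citet{wang}, even $(2x-1)^2$ requires a network whose description is exponentially long in the number of bits of precision.

\paragraph{Scope}
Our bounds are polynomial for each fixed $m$, with degree growing in $m$. They address low-dimensional settings, such as numerical kernels and controllers. A bound polynomial in $m$ is impossible (Section~\ref{sec:main}). The networks are constructed, and we make no claim about training.

\paragraph{Contributions}
\begin{enumerate}
\item We characterize the size of exact interval approximators, in integer and floating-point arithmetic, by the circuit complexity of the saddle problem. (Sections~\ref{sec:main} and~\ref{sec:proof})
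\item We prove a converse to the hardness result of \citet{wang}, separate the saddle problem from the range problem, and prove an exponential gap between rounded and real arithmetic. (Sections~\ref{sec:hard} and~\ref{sec:hardproof})
\item We show that interval analysis can match every inclusion-monotone robustness verifier after polynomial-time rewriting. (Section~\ref{sec:robust})
\end{enumerate}

\section{Networks in Machine Arithmetic}\label{sec:networks}

Throughout, $m$ is fixed and implied constants may depend on it. Boolean circuits have fan-in two, and their size includes their inputs.

\subsection{Networks and Arithmetics}

\begin{definition}[Network]
A \emph{network} with nondecreasing activation $t$ is a sequence of gates, each of one of the forms
\[
c,\qquad x_i,\qquad v+v',\qquad c*v,\qquad t(v).
\]
Here $c$ is a constant, $x_i$ is an input, and $v,v'$ are earlier gates. The last gate is the output. The \emph{size} is the number of gates.
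\end{definition}

This is the grammar of \citet{wang}, with shared subexpressions counted once. A \emph{real network} evaluates it exactly over $\R$. We also use two \emph{machine arithmetics}, each with a finite set $X$ of input and output values.

\paragraph{Integer arithmetic}
Here $X=\{0,\dots,2^w-1\}$. Constants are integers of $O(w)$ bits, and sums and products are exact. The activation is the right shift $t(v)=\fl{v/2}$.

\paragraph{Floating-point arithmetic}
The floats are the numbers $a2^e$ with integers $|a|<2^p$ and $e\ge-w$, up to an overflow threshold of at least $2^p$. We assume $w\ge p\ge\log_2m+c_0$ for a suitable absolute constant $c_0$. In IEEE single precision, for instance, $p=24$ and $w=149$. The set $X$ consists of the floats in $[-1,1]$. Sums and products are rounded to nearest, and the activation is $\relu$.

A floating-point network can be put in layered form with polynomial overhead. Use one layer per gate, and pass each value $v$ on as the pair $\relu(v),\relu(-v)$. One member of the pair is zero, so no further rounding occurs. The same is true of the interval endpoints defined next.

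\subsection{Interval Abstraction and Positive Networks}

For a box $B=\prod_i[l_i,u_i]$, the interval $N^\#(B)$ is computed gate by gate. A constant gives $[c,c]$, the input $x_i$ gives $[l_i,u_i]$, and
\begin{equation}\label{eq:ibp}
\begin{gathered}
[l,u]+[l',u']=[l+l',\,u+u'],\qquad t([l,u])=[t(l),t(u)],\\
c*[l,u]=[cl,cu]\ \text{ if }c\ge0,\qquad c*[l,u]=[cu,cl]\ \text{ if }c<0.
\end{gathered}
\end{equation}
Endpoints are computed in the network's own arithmetic, as in \citet{hwang}. We only consider floating-point networks for which this does not overflow on $[-1,1]^m$. Rounding is nondecreasing, so $N^\#(B)$ contains every output on $B$, and $B\subseteq B'$ implies $N^\#(B)\subseteq N^\#(B')$.

\begin{definition}[Positive network]
A network is \emph{positive} if it is built from constants, inputs, sums, multiplications by constants $c\ge0$, and the functions $t$ and $t^*(v)=-t(-v)$.
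\end{definition}

By induction, a positive network $G$ is nondecreasing in each input and satisfies
\begin{equation}\label{eq:positive}
G^\#\Big(\prod\nolimits_i[l_i,u_i]\Big)=[G(l),G(u)].
\end{equation}

\begin{example}[Boolean gates under a carrier]\label{ex:gates}
For an integer $\tau$ and bits $a,b$,
\[
\tau+(a\wedge b)=\fl{\frac{(\tau+a)+(\tau+b)}2},\qquad
\tau+(a\vee b)=\fl{\frac{(\tau+a)+(\tau+b)+1}2}.
\]
Both right-hand sides are positive integer networks in $\tau+a$ and $\tau+b$. They work whatever the value of the carrier $\tau$.
\end{example}

\section{The Efficient IUA Theorem}\label{sec:main}

Fix a machine arithmetic. Boxes have endpoints in $X$. A \emph{target} is an arbitrary function $f:C^m\to X$, where $C$ is either $X$ or the real interval spanned by $X$. We write $f(B)$ for $f(B\cap C^m)$.

\begin{definition}[Interval-exact network]
A network $N$ is \emph{interval-exact} for $f$ if $N^\#(B)=[\min f(B),\max f(B)]$ for every box $B$.
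\end{definition}

Taking $B$ to be a point shows that such a network computes $f$ on $X^m$.

\subsection{The Saddle Problem}

A \emph{directed box} is any pair $z=(l,u)\in X^m\times X^m$, with no requirement that $l\le u$. Its $i$th \emph{side} is the set of points of $C$ between $l_i$ and $u_i$. Max owns this side if $l_i\le u_i$, and Min owns it otherwise. Let $a$ range over the product of Max's sides and $b$ over the product of Min's sides, and put
\[
f_*(z)=\max_a\min_bf(a,b),\qquad f^*(z)=\min_b\max_af(a,b).
\]
We always have $f_*\le f^*$.

\begin{definition}[Saddle circuit]
A \emph{saddle circuit} for $f$ is a Boolean circuit that computes some function $F$ from directed boxes to $X$ with $f_*\le F\le f^*$.
\end{definition}

An ordinary box $B=(l,u)$ has the reverse $B^\op=(u,l)$. A saddle circuit must return $\max f(B)$ on $B$ and $\min f(B)$ on $B^\op$.

\begin{example}
Let $m=2$ and let $f$ be a $0/1$ matrix. If Max chooses the row and Min the column, a saddle circuit must distinguish matrices with an all-ones row from matrices with an all-zeros column. For matrices given by circuits, this is the problem that defines the class $\mathsf{S}_2^{\Pc}$ \citep{canetti,russell}.
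\end{example}

\subsection{Statement of the Theorem}

\begin{tcolorbox}
\begin{theorem}[Efficient IUA]\label{thm:main}
Fix $m$, and let $f$ be a target in integer or floating-point arithmetic.
\begin{enumerate}
\item From a saddle circuit of size $S$ for $f$, one can construct an interval-exact network for $f$ of size $S\cdot w^{O(m)}$, in time polynomial in $S$ and $w$. In integer arithmetic the size is $O(Sw^{2m+1})$, and all values fit in $w+O(1)$ bits.
\item Suppose that $C=X$. From an interval-exact network of size $s$ for $f$, one can construct a saddle circuit for $f$ in time polynomial in $s$ and $w$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

Let $\rnd:\R\to X$ round to the nearest element of $X$, with ties to even.

\begin{corollary}[Correctly rounded ranges]\label{cor:poly}
Let $P$ be a polynomial in $m$ variables with rational coefficients. In either machine arithmetic, one can construct a network $N$ such that
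\[
N^\#(B)=\Big[\rnd\Big(\min_BP\Big),\ \rnd\Big(\max_BP\Big)\Big]\quad\text{for every box }B,
\]
where the extrema are over the real points of $B$. The construction takes time polynomial in $w$, the degree of $P$, and the bit length of its coefficients.
\end{corollary}

\begin{proof}
Take $f=\rnd\circ P$, with $C$ the real interval. Since $\rnd$ is nondecreasing, $f_*=\rnd(P_*)$. A comparison of $P_*(z)$ with a rational number is a first-order sentence over $\R$ in $m$ variables. For a fixed number of variables, such sentences are decidable in time polynomial in their length and degree \citep{collins,renegar}. Binary search over the rounding boundaries finds $f_*(z)$ with $O(w)$ comparisons. Convert this algorithm to a circuit and apply Theorem~\ref{thm:main}.
\end{proof}

\paragraph{Dependence on the dimension}
The overhead cannot be polynomial in $m$. For a monotone Boolean function $f$, the map $F(l,u)=f(u)$ solves the saddle problem. On boxes $\prod_i[0,u_i]$, the upper endpoints and negated lower endpoints of an interval-exact network form a monotone real circuit for $f$. The polynomial-time function of \citet{tardos} separates cliques from colorable graphs, so it needs such circuits of size $2^{m^{\Omega(1)}}$ \citep{pudlak}.

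\section{Proof of the Efficient IUA Theorem}\label{sec:proof}

The core of the proof is a compiler into positive networks. Order $X^D$ coordinatewise. For $F:X^D\to X$, define
\[
F_-(x)=\min_{z\ge x}F(z),\qquad F_+(x)=\max_{z\le x}F(z).
\]
Then $F_-\le F\le F_+$, with equality if $F$ is nondecreasing.

\begin{theorem}[Positive compilation]\label{thm:positive}
Fix $D\ge2$. From a circuit of size $S$ for $F:X^D\to X$, one can construct in polynomial time a positive network $G$ with
\[
F_-\le G\le F_+\quad\text{on }X^D.
\]
In integer arithmetic, $G$ has size $O(Sw^{D+1})$, and all its values have magnitude at most $c_1D2^w$ for an absolute constant $c_1$. In floating-point arithmetic with $D\le2m$, it has size $S\cdot w^{O(D)}$.
\end{theorem}

Sections~\ref{sec:carry} and~\ref{sec:remove} treat integers. There we write $n=2^w$ and $|z|=\sum_iz_i$, and $x_{i,e}$ is the binary digit of $x_i$ of weight $2^e$.

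\subsection{Running a Circuit Under a Carrier}\label{sec:carry}

\begin{lemma}\label{lem:carry}
Let $g:X^d\to\{0,1\}$ have a circuit of size $S$, where $d$ is fixed. Then $|y|+g(y)$ is computed by a positive network of size $O(S)$ whose values lie in $[0,4dn]$.
\end{lemma}

\begin{proof}
Let $\tau=|y|$. Fix $i$ and put $h_e=\fl{y_i/2^e}$. Both $\tau+h_0$ and $\tau-h_0=\sum_{i'\ne i}y_{i'}$ are sums of inputs. We obtain $\tau\pm h_e$ for all $e\le w$ from
\[
\tau+h_{e+1}=\fl{\frac{\tau+(\tau+h_e)}2},\qquad
\tau-h_{e+1}=\fl{\frac{\tau+(\tau-h_e)+1}2}.
\]
Since $y_{i,e}=h_e-2h_{e+1}$, we then obtain
\[
3\tau+y_{i,e}=(\tau+h_e)+2(\tau-h_{e+1}),\qquad
3\tau+(1-y_{i,e})=(\tau-h_e)+2(\tau+h_{e+1})+1.
\]
For any bit $b$ we have $\tau+b=\fl{((3\tau+b)+\tau+3)/4}$. So we can compute $\tau+b$ for every input digit $b$ and for its complement.

Push the negations of the circuit to its inputs, which at most doubles its size. Simulate the remaining gates as in Example~\ref{ex:gates}. All values lie between $0$ and $4\tau+4\le4dn$.
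\end{proof}

\subsection{Removing the Carrier}\label{sec:remove}

To cancel the carrier $|x|$, we would like to add the complements of the digits of $x$. These are not monotone. We therefore define substitutes recursively, so that they err only in a harmless direction.

\paragraph{Shapes}
A \emph{shape} is a vector $j\in\{-1,0,\dots,w-1\}^D$. It \emph{marks} the digit $x_{i,j_i}$ for each $i$ with $j_i\ge0$. Define $z^j(x)\in X^D$ by
\[
z^j_i(x)=
\begin{cases}
x_i,&j_i=-1,\\
2^{j_i+1}\fl{x_i/2^{j_i+1}}+2^{j_i},&j_i\ge0.
\end{cases}
\]
This sets each marked digit to $1$ and clears the digits below it. A positive network of size $O(w)$ computes $z^j$. Moreover,
\begin{equation}\label{eq:marks}
z^j(x)\ge x\ \text{ if all marked digits are }0,\qquad
z^j(x)\le x\ \text{ if all marked digits are }1.
\end{equation}

\paragraph{A threshold test}
Let $j[i\to e]$ be $j$ with its $i$th entry replaced by $e$. For an integer $k$, define bits $T_j=T_j(k,x)$ by downward induction on $\sum_ij_i$:
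\begin{equation}\label{eq:test}
T_j=\ind{Y_j\ge0},\qquad
Y_j=\ind{F(z^j(x))\ge k}-1+\sum_{i=1}^D\ \sum_{j_i<e<w}2^e\big(x_{i,e}+T_{j[i\to e]}-1\big).
\end{equation}
Here $T_{j[i\to e]}$ is the substitute for $1-x_{i,e}$. Write $T$ for $T_{(-1,\dots,-1)}$.

\begin{lemma}\label{lem:test}
For every shape $j$, the following hold.
\begin{enumerate}
\item If $k\le F_-(x)$ and all digits marked by $j$ are $0$, then $T_j=1$.
\item If $k>F_+(x)$ and all digits marked by $j$ are $1$, then $T_j=0$.
\end{enumerate}
In particular, $T=1$ if $k\le F_-(x)$, and $T=0$ if $k>F_+(x)$.
\end{lemma}

\begin{proof}
We use the same downward induction.

\smallskip\noindent\textsc{Statement (1):}
By \eqref{eq:marks}, $F(z^j(x))\ge F_-(x)\ge k$. Consider a term of the double sum. If $x_{i,e}=1$, the term is nonnegative. If $x_{i,e}=0$, then $j[i\to e]$ also marks only zeros. By induction $T_{j[i\to e]}=1$, and the term vanishes. Hence $Y_j\ge0$.

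\smallskip\noindent\textsc{Statement (2):}
By \eqref{eq:marks}, $F(z^j(x))\le F_+(x)<k$. If $x_{i,e}=0$, the term is nonpositive. If $x_{i,e}=1$, then $j[i\to e]$ also marks only ones. By induction $T_{j[i\to e]}=0$, and the term vanishes. Hence $Y_j\le-1$.

\smallskip
The shape $(-1,\dots,-1)$ marks nothing, which gives the last claim.
\end{proof}

There are exponentially many thresholds $k$, so the network must choose them adaptively. The test is not an increasing function of $k$. We make it increasing by using the search counter $\kappa$ as a second carrier.

\begin{lemma}\label{lem:counter}
Fix $1\le r\le w$, and for $\kappa\in X$ put $k=2^r\kappa+2^{r-1}$. The function $(\kappa,x)\mapsto\kappa+T(k,x)$ is computed by a positive network of size $O(Sw^D)$. Its values have magnitude at most $c_1Dn$.
\end{lemma}

\begin{proof}
We compute $\kappa+T_j$ for every shape, in the order of the induction. Fix $j$, and let $g=\ind{F(z^j(x))\ge k}$. As a function of $\kappa$ and $z^j(x)$, this bit has a circuit of size $O(S)$. Lemma~\ref{lem:carry} therefore gives $\kappa+|z^j(x)|+g$.

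The sum $\sum_i\sum_{e>j_i}2^ex_{i,e}$ differs from $|z^j(x)|$ by a constant. Hence
\[
Y_j=y+\sum_{e=0}^{w-1}2^ea_e,\qquad\text{where}\quad
y=g+|z^j(x)|-C_j,\qquad a_e=\sum_{i:\,j_i<e}T_{j[i\to e]},
\]
and $C_j\in[0,Dn]$ is an integer constant. We can compute $R_0=D\kappa+y$ by adding $(D-1)\kappa$ and the constant $-C_j$. We can also compute $D\kappa+a_e$, since it is a sum of $D$ terms, each equal to $\kappa$ or to some $\kappa+T_{j[i\to e]}$. Now set
\[
R_{e+1}=\fl{\frac{R_e+(D\kappa+a_e)}2}\qquad(0\le e<w).
\]
By induction, $R_e=D\kappa+\lfloor(y+\sum_{e'<e}2^{e'}a_{e'})/2^e\rfloor$. In particular, $R_w=D\kappa+\fl{Y_j/n}$.

Let $H$ be the power of two with $D\le H<2D$. By \eqref{eq:test}, $-Hn\le Y_j<Hn$, and so
\[
\fl{\frac{R_w+(H-D)\kappa}H}+1=\kappa+\fl{\frac{Y_j}{Hn}}+1=\kappa+T_j.
\]
Each of the $(w+1)^D$ shapes costs $O(S+w)=O(S)$ gates. Every value is bounded by an absolute constant times $Dn$.
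\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive} for integers]
We run a binary search. Put $\kappa_w=0$. For $r=w,\dots,1$, put
\[
\kappa_{r-1}=\kappa_r+\big(\kappa_r+T(k_r,x)\big),\qquad k_r=2^r\kappa_r+2^{r-1}.
\]
We have $0\le\kappa_r<2^{w-r}$, so Lemma~\ref{lem:counter} implements each round by a positive network. We claim that
\[
2^r\kappa_r\le F_+(x)\qquad\text{and}\qquad F_-(x)<2^r(\kappa_r+1).
\]
This holds for $r=w$. If $T(k_r,x)=1$, only the first bound changes, and it becomes $k_r\le F_+(x)$. If $T(k_r,x)=0$, only the second changes, and it becomes $F_-(x)<k_r$. In each case the new bound follows from Lemma~\ref{lem:test}.

At $r=0$ we obtain $F_-(x)\le\kappa_0\le F_+(x)$. Take $G=\kappa_0$.
\end{proof}

\subsection{From Integers to Floats}

Floats are unevenly spaced, and there are too many of them to number within one significand. We split them into short arithmetic progressions and use the integer construction on each.

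\begin{proof}[Proof of Theorem~\ref{thm:positive} for floats]
Write $\oplus$ and $\otimes$ for the rounded operations.

\paragraph{Simulating integer networks}
Let $y$ be an integer with $|y|\le2^{p-3}$, and let $M=3\cdot2^{p-2}$. Then
\[
\fl{y/2}=\Big(\big((\tfrac12\otimes y)\oplus(-\tfrac14)\big)\oplus M\Big)\oplus(-M).
\]
Indeed, $y/2-1/4$ is computed exactly, and its unique nearest integer is $\fl{y/2}$. Adding $M$ moves it into $[2^{p-1},2^p]$, where the floats are exactly the integers. The last addition is exact. This is a standard device \citep{muller}.

Let $w'$ be the largest integer with $c_1D2^{w'}\le2^{p-3}$. Then $w'=p-O(1)$, and $w'\ge1$ by the choice of $c_0$. The integer networks constructed above for $w'$-bit words can thus be simulated exactly by positive floating-point networks.

\paragraph{Blocks}
List $X$ as $-1=\xi_0<\xi_1<\cdots$. The gaps between consecutive elements come in $O(w)$ runs of $2^{p-1}$ equal gaps. Put $q=2^{w'-1}$. Block $b$ is $\{\xi_{bq},\dots,\xi_{(b+1)q}\}$, for $0\le b<K$, where $K=O(w)$. It is an arithmetic progression whose step $g_b$ is a power of two. Define
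\[
\phi_b(\xi_r)=\max\big(0,\min(r-bq,\,q)\big).
\]
We have
\[
g_b\,\phi_b(x)=\relu\Big(qg_b\oplus\relu^*\big(x\oplus(-\xi_{(b+1)q})\big)\Big).
\]
Inside the block, both sums are exact, because their values are multiples of $g_b$ of magnitude at most $qg_b$. Outside the block, the identity follows from monotonicity of rounding. At most $w$ doublings remove the factor $g_b$. So $\phi_b$ has a positive network of size $O(w)$.

\paragraph{Compiling each block}
For a tuple of blocks $b=(b_1,\dots,b_D)$ and an output block $c$, let
\[
F_{b,c}(y)=\phi_c\big(F(\xi_{b_1q+y_1},\dots,\xi_{b_Dq+y_D})\big),\qquad y\in\{0,\dots,q\}^D.
\]
Extend this to $w'$-bit words by replacing $y_i$ with $\min(y_i,q)$. It has a circuit of size $S+w^{O(1)}$. Let $G_{b,c}$ be its positive compilation, and put
\[
H_c(x)=\max\Big\{G_{b,c}\big(\phi_{b_1}(x_1),\dots,\phi_{b_D}(x_D)\big)\ :\ \xi_{b_iq}\le x_i\text{ for all }i\Big\}.
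\]
The condition $\xi_{b_iq}\le x_i$ is automatic if $b_i=0$. Otherwise it says that $\phi_{b_i-1}(x_i)\ge q$. The functions $\max(a,a')$ and $a\cdot\ind{a'\ge q}$ on $w'$-bit words are nondecreasing and have circuits of size $O(w')$. The integer case compiles them exactly. Hence $H_c$ has a positive network of size $S\cdot w^{O(D)}$.

We claim that
\begin{equation}\label{eq:blocks}
\phi_c(F_-(x))\le H_c(x)\le\phi_c(F_+(x)).
\end{equation}
For the lower bound, take a tuple $b$ whose blocks contain $x$. The argument of $G_{b,c}$ then represents $x$ itself, and we use $G_{b,c}\ge(F_{b,c})_-$. For the upper bound, note that for every $b$ in the maximum the argument represents a point $x'\le x$, and use $G_{b,c}\le(F_{b,c})_+$.

\paragraph{Assembling the output}
Summing from left to right, let
\[
G=\xi_0\oplus(g_0\otimes H_0)\oplus\cdots\oplus(g_{K-1}\otimes H_{K-1}).
\]
Suppose that $H_c=\phi_c(\xi)$ for all $c$ and a single $\xi\in X$. Then every product is exact and every partial sum lies in $X$, so the result is exactly $\xi$. The expression is nondecreasing in each $H_c$. Therefore \eqref{eq:blocks} gives $F_-\le G\le F_+$.
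\end{proof}

\subsection{Completing the Proof}\label{sec:complete}

Order directed boxes by $(l,u)\sqsubseteq(l',u')$ if $l'\le l$ and $u\le u'$. On ordinary boxes this is inclusion. For an ordinary box $B$ and a directed box $z$, comparing coordinates gives
\begin{equation}\label{eq:order}
\begin{aligned}
z\sqsubseteq B&\iff B\text{ contains each of Max's sides and meets each of Min's},\\
B^\op\sqsubseteq z&\iff B\text{ meets each of Max's sides and contains each of Min's}.
\end{aligned}
\end{equation}

Let $\bar x$ denote $2^w-1-x$ for integers and $-x$ for floats, taken coordinatewise. We identify $(l,u)$ with $(\bar l,u)\in X^{2m}$, so that $\sqsubseteq$ becomes the coordinatewise order. If $G$ is a positive network on $X^{2m}$, then by \eqref{eq:positive} the network $N(x)=G(\bar x,x)$ satisfies
\begin{equation}\label{eq:rails}
N^\#(B)=[G(B^\op),\,G(B)].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
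\textsc{Statement (1):}
Apply Theorem~\ref{thm:positive}, with $D=2m$, to the function $F$ computed by the saddle circuit. Define $N$ as above, and fix a box $B$.

If $z\sqsubseteq B$, then by \eqref{eq:order} Min has a move that keeps the play inside $B$. So $F(z)\le f^*(z)\le\max f(B)$. If $B\sqsubseteq z$, then $z$ is an ordinary box containing $B$, and $F(z)\ge\max f(B)$. Thus
\[
\max f(B)\le F_-(B)\le G(B)\le F_+(B)\le\max f(B).
\]
Symmetrically, $G(B^\op)=\min f(B)$. Now apply \eqref{eq:rails}.

\smallskip\noindent\textsc{Statement (2):}
The endpoint formulas \eqref{eq:ibp} make sense for any directed box. They give each gate two values $\mathrm{lo}(l,u)$ and $\mathrm{hi}(l,u)$. By induction over the gates, $\mathrm{hi}$ is nondecreasing in $\sqsubseteq$, $\mathrm{lo}$ is nonincreasing, and $\mathrm{lo}(l,u)=\mathrm{hi}(u,l)$. Every directed box lies between the whole cube and its reverse, so no overflow occurs.

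Let $F$ be the value $\mathrm{hi}$ at the output gate. It is computable in time polynomial in $s$ and $w$. Given $z$, let $a$ attain the maximum in $f_*(z)$, and let $B$ be the product of $\{a\}$ with Min's sides. This is a box because $C=X$. By \eqref{eq:order}, $B^\op\sqsubseteq z$. Hence
\[
F(z)\ge\mathrm{hi}(B^\op)=\mathrm{lo}(B)=\min f(B)=f_*(z).
\]
Symmetrically, $F(z)\le f^*(z)$.
\end{proof}

\section{Hardness of Interval Approximation}\label{sec:hard}

\subsection{Computational Obstacles}

In this subsection we use integer arithmetic and take $C=X$. The first result shows that the $\NP$-hardness found by \citet{wang} accounts for the whole worst-case difficulty in fixed dimension.

\begin{theorem}[Complexity of IUA]\label{thm:np}
Fix $m\ge1$.
\begin{enumerate}
\item There is a polynomial-time algorithm that turns every circuit for a function $f:X^m\to X$ into an interval-exact network for $f$ if and only if $\Pc=\NP$.
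\item Every such circuit has an interval-exact network of polynomially larger size if and only if $\NP\subseteq\Ppoly$.
\end{enumerate}
\end{theorem}

For an individual function, the range problem cannot be expected to replace the saddle problem.

\begin{proposition}[Ranges do not suffice]\label{prop:range}
There is a polynomial-time computable family $f_w:X^3\to\{0,1\}$ with the following properties. The range of $f_w$ on any box can be found by evaluating it at $64$ points. If the family has interval-exact networks of polynomial size, then integers can be factored by circuits of polynomial size.
\end{proposition}

\subsection{The Cost of Real Arithmetic}

A real network $N$ \emph{$\delta$-interval approximates} a continuous $f:[0,1]^m\to[0,1]$ if
\[
N^\#(B)\subseteq[\min f(B)-\delta,\ \max f(B)+\delta]\quad\text{for every real box }B\subseteq[0,1]^m.
\]
Applied to points, this gives $|N-f|\le\delta$. So both endpoints of $N^\#(B)$ are within $\delta$ of the true ones, and the definition agrees with that of \citet{wang}.

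We use the monotone form of their class of activations: a nondecreasing $t$ is \emph{squashable} if it is nonconstant and bounded below. We call a nondecreasing $t$ \emph{regular} if it is Lipschitz and $\R$ splits into finitely many intervals on each of which $t$ is convex or concave. Sigmoid, tanh, softsign, ReLU, ELU, softplus and smooth ReLU are all squashable and regular.

\begin{tcolorbox}
\begin{theorem}[Rounding gives an exponential saving]\label{thm:real}
Let $f:[0,1]^m\to[0,1]$ be analytic on a neighborhood of the cube, and not monotone on some axis-parallel segment. As $\delta\to0$, the least size of a real network that $\delta$-interval approximates $f$ is
\begin{enumerate}
\item at most $\plog(1/\delta)$ with the activation $\fl{v/2}$;
\item at most $\delta^{-1}\plog(1/\delta)$ with any squashable activation;
\item $\Omega(1/\delta)$ with any nondecreasing piecewise-linear activation that has finitely many pieces;
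\item $\Omega\big((\delta\log W)^{-1/3}\big)$ with any regular activation, if all multipliers have magnitude at most $W$, where $W\ge2$.
\end{enumerate}
The constants depend on $f$ and $t$. In (3) and (4), continuity can replace analyticity.
\end{theorem}
\end{tcolorbox}

The saving requires an analyzer that models the rounding the network actually performs, as \eqref{eq:ibp} does. An analyzer that rounds outward also encloses the real-arithmetic intervals, so the lower bounds apply to it.

\section{Proof of the Hardness Results}\label{sec:hardproof}

\subsection{Computational Obstacles}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Given a circuit for $f$, a directed box $z$ and a number $k$, the statement $f_*(z)\ge k$ is a $\Sigma_2$ predicate. If $\Pc=\NP$, it is decidable in polynomial time. If $\NP\subseteq\Ppoly$, it has polynomial-size circuits. Binary search on $k$ gives a saddle circuit, and Theorem~\ref{thm:main} gives the network.

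Conversely, let $f(x)=1$ if the low half of the digits of $x_1$ satisfies the formula encoded by the high half, and let $f(x)=0$ otherwise. The inputs with a given high half form a box. Evaluating an interval-exact network on this box decides whether the formula is satisfiable. The evaluation takes polynomial time, which proves both converses.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
For $b\in\{0,1\}$, let $A_b$ be the set of encoded pairs $(M,i)$ such that the $i$th digit of the least prime factor of $M$ is $b$. These are disjoint $\NP$ languages, with prime factorizations as witnesses. Encode instances and witnesses as integers.

If $4\nmid x_3$, put $f_w(x)=x_3\bmod2$. If $x_3=4\varphi$, put
\[
f_w(x)=
\begin{cases}
1,&x_1=4a\text{ and }a\text{ witnesses }\varphi\in A_1,\\
0,&x_2=4a\text{ and }a\text{ witnesses }\varphi\in A_0,\\
(x_1+x_2)\bmod2,&\text{otherwise}.
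\end{cases}
\]
The first two cases cannot both occur for the same $\varphi$.

On each axis-parallel line, $f_w$ is either constant or takes both values among any four consecutive points. To see this, look at the positions congruent to $1$ and $2$ modulo $4$. Hence shortening a side of a box to its first four points does not change the range. Doing this for all three sides leaves at most $64$ points.

Now fix $x_3=4\varphi$, give Max the whole first side, and give Min the whole second side. Take $w$ polynomial in the length of $\varphi$ and large enough to hold its witnesses. If $\varphi\in A_1$, then $f_*=1$. If $\varphi\in A_0$, then $f^*=0$. So a saddle circuit computes least prime factors, and Theorem~\ref{thm:main}(2) completes the proof.
\end{proof}

\subsection{Real Arithmetic}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
\textsc{Statement (1):}
Since $f$ is analytic near the cube, it is within $\delta/4$ of a polynomial $P$ of degree $O(\log(1/\delta))$; see, e.g., \citet{trefethen}. A bounded polynomial of degree $d$ on the cube has coefficients of magnitude $2^{O(d)}$. We may therefore take the coefficients to be rationals of $O(\log(1/\delta))$ bits.

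Let $\Lambda$ be a Lipschitz constant of $f$ in $\ell_\infty$. Choose the least $w$ with $q=2^w-1\ge4(\Lambda+1)/\delta$. Apply Corollary~\ref{cor:poly}, in integer arithmetic, to $qP(x/q)$. This gives a network $N$ of size $\plog(1/\delta)$. Consider the real network $N(qx)/q$.

Any box lies in a box with endpoints in $X/q$, obtained by moving each endpoint outward by less than $1/q$. By inclusion monotonicity, the error is at most $\delta/4+1/q+\Lambda/q\le\delta/2$.

\smallskip\noindent\textsc{Statement (2):}
Following \citet{wang}, consider $t(c+c't^*(v))$. This is a bounded positive network, and it is nonconstant for suitable $c$ and $c'>0$. Rescale it to a function $\sigma$ with limits $0$ and $1$.

The network above has the form $N(x)=G(\bar x,x)$ with $G$ positive. On $X^{2m}$, each shift in $G$ receives an integer $y$ with $|y|\le A$, for an integer $A=O(q)$. For such $y$,
\[
\fl{y/2}=-A+\sum_{k=-A+1}^{A}\ind{y-2k+\tfrac12>0}.
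\]
Replace each indicator by $\sigma(\lambda(y-2k+\frac12))$. The new network is positive and larger by a factor $O(q)$. No indicator is evaluated at its jump. So, by induction over the gates, the new network converges to $G$ on the finite set $X^{2m}$ as $\lambda\to\infty$. By \eqref{eq:rails}, its intervals on grid boxes converge too. For large $\lambda$ the additional error is at most $\delta/2$.

\smallskip\noindent\textsc{Statements (3) and (4):}
Fix all coordinates but one, so that $f$ restricts to a non-monotone function $g$. After negating $f$ and the network if necessary, there are $a<c<b$ with
\[
h=\min(g(a),g(b))-g(c)>0.
\]
Let $R=\fl{h/(10\delta)}$ and $y_i=g(c)+10\delta i$ for $0\le i\le R$. Let $l_i$ and $u_i$ be the points nearest to $c$, on the left and on the right, at which $g$ equals $y_i$. The boxes $B_{ij}=[l_i,u_j]$ grow with $i$ and $j$, and $\max g(B_{ij})=\max(y_i,y_j)$.

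Let the network have size $s$, and partition $\R$ into $J$ intervals, called \emph{bands}. Along the chain $B_{00}\subseteq B_{11}\subseteq\cdots$, each endpoint of each gate moves outward. It therefore changes band fewer than $J$ times. Suppose that $R>2sJ$. Then for some $i$, no endpoint changes band between $B_{ii}$ and $B_{i+1,i+1}$. By inclusion monotonicity, each endpoint lies in that same band on $B_{i,i+1}$ and $B_{i+1,i}$ as well.

For each endpoint of each gate, let $\Delta$ be the distance it moves from $B_{ii}$ to $B_{i,i+1}$. Let $\Delta'$ be the distance it moves from $B_{i+1,i}$ to $B_{i+1,i+1}$. At inputs and constants, $\Delta=\Delta'\le1$. These distances add at a sum, and they scale by $|c|$ at a multiplication by $c$. At the upper endpoint of the output, the approximation guarantee gives
\begin{equation}\label{eq:gap}
\Delta\ge8\delta\qquad\text{and}\qquad\Delta'\le2\delta.
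\end{equation}

For (3), take the bands to be the linear pieces of $t$. Each activation then multiplies $\Delta$ and $\Delta'$ by the same slope. So $\Delta=\Delta'$ everywhere, contradicting \eqref{eq:gap}. Hence $R\le2sJ=O(s)$.

For (4), put $\Gamma=2\max(W,\mathrm{Lip}(t))$ and $\eta=\delta\Gamma^{-s}$. Choose bands such that, on each band, the difference quotients of $t$ all lie in $[0,\eta]$ or all lie in $[\lambda,(1+1/s)\lambda]$ for some $\lambda\le\mathrm{Lip}(t)$. The slope of $t$ is monotone on each of finitely many intervals, so
\[
J=O\big(s\log(\Gamma/\eta)\big)=O\big(s^2\log W+s\log(1/\delta)\big)
\]
bands suffice. We claim that both endpoints of the $r$th gate satisfy
\[
\Delta\le\Gamma^r\qquad\text{and}\qquad\Delta\le(1+1/s)^r\Delta'+\eta\Gamma^r.
\]
The first inequality is immediate, and linear gates preserve the second. At an activation on a band of the first kind, $\Delta\le\eta\Gamma^{r-1}$. On a band of the second kind, $\Delta$ is multiplied by at most $(1+1/s)\lambda\le\Gamma$, while $\Delta'$ is multiplied by at least $\lambda$. This proves the claim.

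At the output, the claim and \eqref{eq:gap} give $8\delta\le(2\mathrm{e}+1)\delta$, which is false. Hence $R\le2sJ$, and so
\[
1/\delta=O\big(s^3\log W+s^2\log(1/\delta)\big).
\]
If the second term dominated, the right-hand side would be $O(\log^3(1/\delta))$. This is impossible for small $\delta$. Thus $s^3\log W=\Omega(1/\delta)$.
\end{proof}

\section{Provably Robust Neural Networks}\label{sec:robust}

In practice one has an incomplete verifier and no saddle circuit. We now show that a verifier is enough for upper bounds on all boxes, and for two-sided bounds on $\ell_\infty$ balls.

\begin{definition}[Monotone verifier]
A \emph{monotone verifier} for $f:X^m\to X$ assigns to each box an interval $V(B)=[\underline V(B),\overline V(B)]$ with endpoints in $X$. We require that $V(\{x\})=\{f(x)\}$, and that $V(B)\subseteq V(B')$ whenever $B\subseteq B'$.
\end{definition}

These two conditions imply soundness: $f(B)\subseteq V(B)$.

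\begin{example}
Let $f=\rnd\circ h$, where $h$ is a real ReLU network with rational weights. Consider the triangle relaxation of $h$ \citep{ehlers}, with pre-activation bounds from interval propagation. This linear program is exact on points, and its feasible set shrinks with the box. Applying $\rnd$ to its two optimal values gives a polynomial-time monotone verifier for $f$.
\end{example}

In integer arithmetic, a \emph{ball} is a box $\{y\in X^m:\|y-x\|_\infty\le\epsilon\}$, where $x\in X^m$ and $\epsilon\ge0$ is an integer.

\begin{theorem}[Interval analysis matches any monotone verifier]\label{thm:robust}
Let $V$ be a monotone verifier for $f$, given by a circuit of size $S$. In polynomial time one can construct the following networks. Each has size $S\cdot w^{O(m)}$ and computes $f$ on $X^m$.
\begin{enumerate}
\item In either machine arithmetic, a network $N_1$ such that the upper endpoint of $N_1^\#(B)$ is $\overline V(B)$ for every box $B$.
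\item In integer arithmetic, a network $N_2$ such that $N_2^\#(B)\subseteq V(B)$ for every ball $B$.
\end{enumerate}
\end{theorem}

Thus the single network $N_2$ inherits every robustness certificate of $V$, at all centers and radii, with no loss of radius.

\begin{proof}
In each case we define a function $F$ on directed boxes, compile it by Theorem~\ref{thm:positive}, and use \eqref{eq:rails}.

\smallskip\noindent\textsc{Statement (1):}
Let $F(z)=\overline V(z)$ if $z$ is an ordinary box, and let $F(z)=\min X$ otherwise. This function is nondecreasing in $\sqsubseteq$, so $G=F$. On a point, the network returns $\overline V(\{x\})=f(x)$.

\smallskip\noindent\textsc{Statement (2):}
The \emph{samples} of a side $[a,b]$ are $a$, $\fl{(a+b)/2}$ and $b$. A sample of a product of sides is a tuple of samples. For a directed box $z$, let $Z_{\max}$ and $Z_{\min}$ be the products of the two players' sides. Define
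\[
F(z)=
\begin{cases}
\min\{\overline V(Z_{\max}\times\{b\}):b\text{ a sample of }Z_{\min}\},&\text{if Max owns a longest side},\\
\max\{\underline V(\{a\}\times Z_{\min}):a\text{ a sample of }Z_{\max}\},&\text{otherwise}.
\end{cases}
\]
This uses at most $3^m$ calls to $V$. It suffices to show, for every ball $B$, that
\[
z\sqsubseteq B\ \Longrightarrow\ F(z)\le\overline V(B),\qquad
B^\op\sqsubseteq z\ \Longrightarrow\ F(z)\ge\underline V(B).
\]
By symmetry, assume that Max owns a longest side of $z$, and let $\ell$ be its length.

Suppose that $B^\op\sqsubseteq z$. By \eqref{eq:order}, each box $Z_{\max}\times\{b\}$ shares a point $y$ with $B$. Soundness gives $\overline V(Z_{\max}\times\{b\})\ge f(y)\ge\underline V(B)$.

Suppose that $z\sqsubseteq B$. Then $B$ has a side of length at least $\ell$. The side lengths of a ball differ by a factor of at most two, so all of them are at least $\ell/2$. An integer interval of length at least $\ell/2$ that meets a side of length at most $\ell$ contains one of its samples. By \eqref{eq:order}, $B$ therefore contains $Z_{\max}\times\{b\}$ for some sample $b$. Monotonicity of $V$ gives $F(z)\le\overline V(B)$.

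Points are balls of radius zero, so $N_2$ computes $f$.
\end{proof}

\section{Related Work}

\paragraph{Interval universal approximation}
The closest results are those of \citet{baader20}, \citet{wang} and \citet{hwang}. The last of these already shows that rounding adds power, since it makes exact bounds possible. It covers more activations and a larger output range than we do, but its construction enumerates boxes and output values. Our contribution is the size bound and its converse.

Over the reals, \citet{mirman22} showed that no ReLU network has exact interval bounds for functions such as $|x|$. \citet{baader24} studied exactness under tighter relaxations. Theorem~\ref{thm:real} determines, up to logarithmic factors, how fast ReLU networks must grow as the error tends to zero. More broadly, it is well known that the precision of an abstract interpretation depends on how a program is written \citep{glr}. Our results bound the cost of rewriting it for the interval domain.

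\paragraph{Monotone and hazard-free circuits}
Using the sum of the other inputs in place of a negated input goes back to the pseudo-complements of \citet{berkowitz}. \citet{hrubes} showed that adding a dominant monotone term lets monotone arithmetic circuits simulate general ones. Lemma~\ref{lem:carry} is a version of these ideas for additions and shifts. Organizing a comparison by the leading digit at which two numbers differ, as our shapes do, is familiar from dominance searching \citep{bentley}.

For Boolean inputs, interval-exactness corresponds to hazard-freeness, which \citet{hazard} connected to monotone complexity. \citet{mikulincer} proved size lower bounds for monotone threshold networks by counting switches along a chain. Our lower bounds combine this kind of counting with a comparison of four boxes.

\paragraph{Directed intervals}
Intervals with reversed endpoints were developed by \citet{kaucher}. The functions $f_*$ and $f^*$ are endpoints of the two semantic extensions of modal interval analysis \citep{modal}. We use them to identify the computational problem that an interval-exact network solves.

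\section{Conclusion}

For a fixed number of inputs, exact interval approximation in machine arithmetic is efficient precisely when the saddle problem is. This gives polynomial-size networks for polynomials, and it lets interval analysis inherit the robustness certificates of stronger verifiers. Rounding is essential, since real networks with the standard monotone activations need exponentially longer descriptions. It remains open whether the floating-point theorem holds for activations other than ReLU, and whether the weight bound can be removed from the lower bound for sigmoid networks.

\end{document}
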